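\documentclass{scrartcl}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof That Set-Monotonicity Implies Kelly-Strategyproofness
on Comprehensive Linear Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Bran15} proved that every set-monotonic social choice function on a
comprehensive domain of linear preferences over finitely many alternatives is
Kelly-strategyproof. This paper proves the theorem by one short induction whose
step swaps two adjacent alternatives. The induction establishes a stronger,
symmetric statement: if the choice set changes, then some agent who ranked an
element of the old set above an element of the new set now ranks these two the
other way round. Under the same assumptions, this statement immediately yields
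group-strategyproofness.
\end{abstract}

\noindent\textbf{JEL Classification Codes:} D71, C70

\section{Introduction}

When preferences are unrestricted, a single-valued social choice function (SCF)
with at least three possible outcomes is dictatorial or manipulable
\citep{Gibb73,Satt75}. For set-valued SCFs, the picture depends on how agents
compare sets. Under the cautious criterion of \citet{Kell77}, a lie only pays if
none of the new winners is worse than any of the old ones. \citet{Bran15} showed
that such lies are ruled out by \emph{set-monotonicity}, which says that moving a
loser down in an agent's ranking has no effect on the choice set. His theorem
holds on every domain of linear preferences that is \emph{comprehensive} in the
sense of \citet{Nehr00}, and it applies to the top cycle, the minimal covering
set, and the bipartisan set. Like the results of \citet{MuSa77} and
\citet{Nehr00}, it derives strategyproofness from a monotonicity condition.

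The only proof of the full theorem known to us is that of \citet{Bran15}, which
has two stages. First, an induction on swap distance extends set-monotonicity
from adjacent swaps to all changes of a ranking that remove nothing from the lower
contour set of any winner. Secondly, the alternatives are split at the
manipulator's least preferred new winner, and a third ranking is assembled from
the lie on the upper part and the truth on the lower part. One then verifies that
this ranking is admissible, that the first stage applies to it and the truth, and
that the first stage applies to it and the lie.

In this paper, we dispense with the second stage. An induction of about the size
of the first stage proves the whole theorem, so there is no auxiliary lemma, no
splitting at a winner, and no spliced ranking to be checked against two choice
sets. Two choices make this possible. We prove a statement in which truth and lie
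play the same role, which leaves only one case to treat. And we compare the two
rankings at the \emph{lowest position at which they differ}, where we find either
the desired conclusion or a swap that brings the rankings closer without affecting
the choice sets.

The closest precursor of this argument is in the conference version of Brandt's
paper \citep{Bran11}, which takes a counterexample with two profiles at minimal
distance and flips a misrepresented pair in one profile or the
other.\footnote{This account of the conference proof is from memory. Nothing below
depends on it.} The idea of shrinking the distance from both ends is therefore
his. In that version, however, preferences need not be transitive, so any pair may
be flipped. For linear preferences this freedom is lost. The rankings $a,b,c$ and
$b,c,a$ disagree on two pairs, and each of these pairs produces a cycle when it is
flipped in one of the two rankings. Our choice of swap keeps the argument inside
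any given comprehensive domain of linear preferences.

The symmetric statement also has antecedents. For single-valued SCFs and a single
deviating agent, it is the \emph{two-way monotonicity} of \citet{SaZw09}, who note
that it is equivalent to strategyproofness. Conditions in the same spirit include
independent person-by-person monotonicity \citep{DHM79}, preference reversal
\citep{Elia04}, and weak pairwise justifiability \citep{BBMN25}. We use a
set-valued form of such a condition as an induction hypothesis. None of the
results cited in this introduction is needed for the proof.

The paper ends with remarks on a converse, on deviations by groups, and on
single-peaked preferences.

\section{Preliminaries}

We work in the model of \citet{Bran15}. The set $N$ of agents and the nonempty set
$A$ of alternatives are finite, and $\mathcal{L}$ is the set of linear orders
on~$A$. A \emph{profile} $R\in\mathcal{L}^N$ assigns to each agent $i$ a ranking
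$R_i$, whose strict part is $P_i$. Rankings are displayed as lists from best to
worst. A \emph{reversal} from $R$ to $R'$ is an element of
\[
\Delta(R,R')=\{(i,x,y)\colon x\mathrel{P_i}y \text{ and } y\mathrel{P'_i}x\}.
\]

A \emph{domain} is a set $\mathcal{D}=\prod_{i\in N}\mathcal{D}_i$ with
$\mathcal{D}_i\subseteq\mathcal{L}$. It is \emph{comprehensive} if, along with any
two profiles $R$ and $R'$, it contains every $R''\in\mathcal{L}^N$ that retains
all comparisons on which they agree, i.e., that satisfies
$R_i\cap R'_i\subseteq R''_i$ for all $i\in N$. An \emph{SCF} $f$ on $\mathcal{D}$
assigns a nonempty choice set $f(R)\subseteq A$ to each $R\in\mathcal{D}$.

\subsection{Monotonicity}

Monotonicity is only assumed for single swaps of adjacent alternatives within the
domain.

\begin{definition}
An SCF $f$ is \emph{set-monotonic} if $f(R')=f(R)$ whenever $R,R'\in\mathcal{D}$
and $R'$ arises from $R$ by swapping, in the ranking of one agent, an alternative
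$x\notin f(R)$ with the alternative directly below it.
\end{definition}

\subsection{Strategyproofness}

For nonempty $X,Y\subseteq A$, Kelly's extension of $R_i$ is given by
\[
Y\mathrel{\widehat R_i}X
\quad\text{if and only if}\quad
y\mathrel{R_i}x \text{ for all } y\in Y \text{ and } x\in X.
\]
We write $Y\mathrel{\widehat P_i}X$ if $Y\mathrel{\widehat R_i}X$ holds and
$X\mathrel{\widehat R_i}Y$ does not. In particular, this requires $X\ne Y$.

\begin{definition}
Agent $i$ can \emph{manipulate} $f$ if $f(R')\mathrel{\widehat P_i}f(R)$ for two
profiles $R,R'\in\mathcal{D}$ that differ only in the ranking of~$i$. If no agent
can manipulate $f$, then $f$ is \emph{Kelly-strategyproof}.
\end{definition}

\section{The Result}

\begin{theorem}[\citealp{Bran15}]\label{thm:main}
If $\mathcal{D}\subseteq\mathcal{L}^N$ is a comprehensive domain and $f$ is a
set-monotonic SCF on $\mathcal{D}$, then $f$ is Kelly-strategyproof.
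\end{theorem}

\begin{proof}
We show that, for all $R,R'\in\mathcal{D}$ with $f(R)\ne f(R')$,
\begin{equation}\label{eq:rev}
\text{there is } (i,x,y)\in\Delta(R,R') \text{ with } x\in f(R)
\text{ and } y\in f(R'). \tag{$*$}
\end{equation}
This suffices: if only one agent changes his ranking, then he is agent~$i$, and
$x\mathrel{P_i}y$ rules out $f(R')\mathrel{\widehat R_i}f(R)$.

We use induction on $|\Delta(R,R')|$. Both this number and \eqref{eq:rev} are
symmetric in $R$ and~$R'$. Since $f(R)\ne f(R')$, some agent $i$ has
$R_i\ne R'_i$. Write these rankings as
\[
\begin{array}{rl}
R_i\colon  & \dots,\ y,\ t_1,\dots,t_k,\\
R'_i\colon & \dots,\ x,\ t_1,\dots,t_k,
\end{array}
\qquad\text{where } x\ne y \text{ and } k\ge 0.
\]
Then $(i,x,y)\in\Delta(R,R')$. If $x\in f(R)$ and $y\in f(R')$, we are done. By
symmetry, we may therefore assume that $x\notin f(R)$.

Let $z$ be the alternative directly below $x$ in $R_i$ (possibly $z=y$), and
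obtain $R''$ from $R$ by swapping $x$ and $z$ in~$R_i$. Since $z$ is none of
$x,t_1,\dots,t_k$, we have $z\mathrel{P'_i}x$. The swap thus undoes one reversal
and affects no other comparison:
\[
\Delta(R'',R')=\Delta(R,R')\setminus\{(i,x,z)\}.
\]
Hence, $R''\in\mathcal{D}$ by comprehensiveness, and $f(R'')=f(R)$ by
set-monotonicity. The induction hypothesis applies to $R''$ and $R'$, and the
reversal it provides satisfies \eqref{eq:rev} for $R$ and $R'$ as well.
\end{proof}

The following three remarks are by-products of the proof.

\begin{remark}[Converse]
On any domain, an SCF that satisfies \eqref{eq:rev} whenever $f(R)\ne f(R')$ is
set-monotonic. Indeed, if $R'$ arises from $R$ by swapping $x\notin f(R)$ with the
alternative $z$ directly below it in $R_i$, then $(i,x,z)$ is the only reversal.
So \eqref{eq:rev} fails, and $f(R)=f(R')$. On comprehensive domains, the statement
proved by induction is therefore equivalent to set-monotonicity.
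\end{remark}

\begin{remark}[Groups of agents]
\citet[Remark~3]{Bran15} points out that his proof can be extended to groups. The
proof above already covers them, because $R$ and $R'$ in \eqref{eq:rev} may differ
in any number of rankings. Under the assumptions of Theorem~\ref{thm:main}, every
joint deviation from $R$ to $R'$ that changes the choice set involves a deviating
agent $i$ for whom even the weak preference $f(R')\mathrel{\widehat R_i}f(R)$
fails.
\end{remark}

\begin{remark}[Single-peaked preferences]
Comprehensiveness was only used to obtain $R''\in\mathcal{D}$, which also holds on
some other domains. For each agent $i$, let $\mathcal{C}_i$ be a family of subsets
of $A$ that is closed under intersection, and let $\mathcal{D}_i$ consist of all
rankings $R_i$ whose upper contour sets $\{a\in A\colon a\mathrel{R_i}b\}$,
$b\in A$, belong to~$\mathcal{C}_i$. In the notation of the proof, the only upper
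contour set of $R''_i$ that is not one of $R_i$ is
\[
\{a\in A\colon a\mathrel{R_i}z\}\setminus\{x\}
=\{a\in A\colon a\mathrel{R_i}z\}\cap
\bigl(A\setminus\{x,t_1,\dots,t_k\}\bigr).
\]
This is the intersection of an upper contour set of $R_i$ with one of $R'_i$, so
it belongs to~$\mathcal{C}_i$. Hence, $R''\in\mathcal{D}$, and set-monotonicity
implies \eqref{eq:rev} and Kelly-strategyproofness on these domains too. If every
$\mathcal{C}_i$ consists of the (possibly empty) intervals of a fixed ordering
of~$A$, then $\mathcal{D}$ is the domain of all profiles that are single-peaked
with respect to that ordering. For $|A|\ge 3$, this domain is not comprehensive,
since it admits two opposite rankings but not all rankings.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Barber\`a et~al.(2025)]{BBMN25}
S.~Barber\`a, D.~Berga, B.~Moreno, and A.~Nicol\`o.
Weak pairwise justifiability as a common root of Arrow's and the
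Gibbard--Satterthwaite theorems.
\emph{Social Choice and Welfare}, 65:309--333, 2025.

\bibitem[Brandt(2011)]{Bran11}
F.~Brandt.
Group-strategyproof irresolute social choice functions.
In \emph{Proceedings of the 22nd International Joint Conference on Artificial
Intelligence (IJCAI)}, 2011. An earlier version was presented at COMSOC 2010.

\bibitem[Brandt(2015)]{Bran15}
F.~Brandt.
Set-monotonicity implies Kelly-strategyproofness.
\emph{Social Choice and Welfare}, 45(4):793--804, 2015. arXiv:1005.4877.

\bibitem[Dasgupta et~al.(1979)]{DHM79}
P.~Dasgupta, P.~Hammond, and E.~Maskin.
The implementation of social choice rules: Some general results on incentive
compatibility.
\emph{Review of Economic Studies}, 46(2):185--216, 1979.

\bibitem[Eliaz(2004)]{Elia04}
K.~Eliaz.
Social aggregators.
\emph{Social Choice and Welfare}, 22:317--330, 2004.

\bibitem[Gibbard(1973)]{Gibb73}
A.~Gibbard.
Manipulation of voting schemes: A general result.
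\emph{Econometrica}, 41(4):587--601, 1973.

\bibitem[Kelly(1977)]{Kell77}
J.~S. Kelly.
Strategy-proofness and social choice functions without single-valuedness.
\emph{Econometrica}, 45(2):439--446, 1977.

\bibitem[Muller and Satterthwaite(1977)]{MuSa77}
E.~Muller and M.~A. Satterthwaite.
The equivalence of strong positive association and strategy-proofness.
\emph{Journal of Economic Theory}, 14(2):412--418, 1977.

\bibitem[Nehring(2000)]{Nehr00}
K.~Nehring.
Monotonicity implies generalized strategy-proofness for correspondences.
\emph{Social Choice and Welfare}, 17(2):367--375, 2000.

\bibitem[Sanver and Zwicker(2009)]{SaZw09}
M.~R. Sanver and W.~S. Zwicker.
One-way monotonicity as a form of strategy-proofness.
\emph{International Journal of Game Theory}, 38:553--574, 2009.

\bibitem[Satterthwaite(1975)]{Satt75}
M.~A. Satterthwaite.
Strategy-proofness and Arrow's conditions: Existence and correspondence theorems
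for voting procedures and social welfare functions.
\emph{Journal of Economic Theory}, 10:187--217, 1975.

\end{thebibliography}

\end{document}
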